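# The Number of KKT Points and the Complexity of the Nonlinear Semidefinite Program for Static Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the nonlinear semidefinite program for $H_2$-optimal static output feedback with $n$ states, $m$ inputs, $p$ independent outputs, positive definite weights and an unrestricted gain. Let $\nu=\max\{m,p\}\le n$. The number of nondegenerate KKT gains, the number of components of the set of feasible gains and the algebraic degree are at most $(33n/\nu)^{mp}$. For $n\ge19\nu$, an open set of plants has at least $(10^{-5}n/\nu)^{mp/2}$ bounded components, each containing a local minimizer. Thus the worst case over $m,p$ is $2^{\Theta(n^2)}$. The optimal value can be compared with a given number in time $2^{O(n^2)}$, up to a polynomial factor. Under the exponential time hypothesis, it cannot even be approximated in time $2^{o(n^2)}$.

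**Keywords** Nonlinear semidefinite programming, static output feedback, KKT point, algebraic degree, total positivity, exponential time hypothesis

**MR(2010) Subject Classification** 90C22, 90C60, 93B52, 14N15

## 1 Introduction

### 1.1 Motivation

We consider the nonlinear semidefinite programming (SDP) problem

$$
\begin{aligned}
\min_{F,L,V}\quad&\operatorname{Tr}(LB_1B_1^T)\\
\text{s.t.}\quad&A_F^TL+LA_F+C_F^TC_F=0,\\
&A_F^TV+VA_F\prec0,\qquad V\succ0,
\end{aligned}\tag{1.1}
$$

where $F\in\mathbb R^{m\times p}$, $A_F=A+BFC\in\mathbb R^{n\times n}$ and $C_F=C_1+DFC$. The feasible gains form the open set $\mathcal S$ of all $F$ for which $A_F$ is stable. On $\mathcal S$ the objective is a rational function $J(F)$. The gains that occur in KKT points of (1.1) are the critical points of $J$, and we call them *KKT gains*.

Problem (1.1) goes back to Levine and Athans [12] and is a standard test problem for nonlinear SDP. Filter methods for nonlinear SDP were given by Gómez and Ramírez [10] and, with a line search, by Zhu and Zhu [22], who apply their method to (1.1). The convergence theorem of [22] assumes a successful recovery phase and concludes that some accumulation point is a KKT point. Two questions remain. Among how many KKT points, and how many pieces of the feasible set, does such a method choose? How much work is needed to find the best one?

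Examples with several components and several local minimizers are known [7]. Feng and Lavaei [8] and Bu, Mesbahi and Mesbahi [6] obtained $2^{\Omega(n)}$ components for gains confined to a subspace. Stabilization with bounded gains is NP-hard [4], and the unrestricted case was recently shown to be NP-hard as well; see [1, 3, 13, 14]. The algebraic degree of linear SDP was studied in [16]. However, the gain may have of order $n^2$ entries. To our knowledge, no lower bound exponential in $n^2$ is known for unrestricted gains, either for the number of solutions or for the running time.

In this paper both questions are answered up to a constant factor in the exponent. We assume positive definite weights and $\operatorname{rank}C=p$ (Assumption 4.1), and write $\nu=\max\{m,p\}\le n$.

1. There are at most $(33n/\nu)^{mp}$ nondegenerate KKT gains, and at most as many components of $\mathcal S$. If $n\ge19\nu$, an open set of plants has at least $(10^{-5}n/\nu)^{mp/2}$ bounded components, each with a local minimizer. If $n\ge10mp$, the lower bound $(n/(220\nu))^{mp}$ holds (Theorem 4.5).
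2. The algebraic degree of the optimal gain satisfies the same bounds (Theorem 4.6).
3. Up to polynomial factors, time $2^{O(n^2)}$ suffices to compare the optimal value with a given number. Under the exponential time hypothesis, time $2^{o(n^2)}$ does not suffice to approximate it, even for stable $A$ (Theorem 5.3).

The difficulty is that about $n^2$ entries of $F$ must be controlled with only $n$ states. Our main tool confines a gain near an entire Schubert variety, in one of its affine charts, with a number of states proportional to $m+p$, whatever the codimension.

Several ingredients are classical. Separating time scales so that poles follow ratios of minors goes back to Fisher and Fuller [9]. Schubert calculus entered output feedback in [5], and we use the reality theorems of Sottile [19] and Vakil [21]. The averaging in Lemma 4.3 is of the kind used for large Littlewood–Richardson coefficients [17]. Section 5 uses Strassen's degeneration of matrix multiplication to independent scalar products [20].

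### 1.2 Notations

A matrix or polynomial is *stable* if all its eigenvalues or roots have negative real part, and *strictly unstable* if one of them has positive real part. A *plant* is a triple $(A,B,C)$. We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|_\infty$ and $|\cdot|_1$ for the entrywise norms, and $[X;Y]$ for $X$ stacked over $Y$. Put

$$W=B_1B_1^T,\qquad H=[C_1\ \ D]^T[C_1\ \ D],\qquad \Lambda_F(P)=A_FP+PA_F^T.$$

The KKT equations of (1.1), with symmetric $P$ and $L$, are

$$
\begin{aligned}
\Lambda_F(P)+W&=0,\\
\Lambda_F^*(L)+[I;FC]^TH[I;FC]&=0,\\
\big(B^TL+[0\ \ I]H[I;FC]\big)PC^T&=0.
\end{aligned}\tag{1.2}
$$

For $F\in\mathcal S$, the first two equations determine $P$ and $L$, and the third left-hand side is $\frac12\nabla J(F)$. Moreover,

$$J(F)=\langle H,\Sigma(F)\rangle,\qquad \Sigma(F)=[I;FC]\,P\,[I;FC]^T.$$

A KKT gain is *nondegenerate* if $\nabla^2J(F)$ is nonsingular. Equivalently, it gives a nonsingular solution of (1.2).

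## 2 Chains

**Definition 2.1** *A test is a pair of real polynomials $(\varphi,\psi)$, where $\varphi$ is monic, $\deg\psi<\deg\varphi\le3$, $\varphi(0)=0$ and $\psi(0)\ne0$. A real number $\rho$ passes the test if $\varphi+\rho\psi$ is stable, and fails it if $\varphi+\rho\psi$ is strictly unstable.*

The Routh–Hurwitz criterion gives three tests.

- The *sign test* $(z,\pm1)$ is passed if $\pm\rho>0$.
- For $c>0$, the *threshold test* $(z^2-cz,\ z+1)$ is passed if $\rho>c$ and failed if $\rho<c$.
- For $0<c_1<c_2$ and $c=\sqrt{c_1c_2}$, the *gap test* $(z^3+cz^2+cz,\ z^2+z+c_1+c_2+2c)$ is passed by all positive $\rho\notin[c_1,c_2]$ and failed by all $\rho\in(c_1,c_2)$.

**Definition 2.2** *A chain of length $\ell$ is a sequence of functions*

$$\Delta_i(F)=c_i\det\big(T_i[I;F]\big),\qquad i=0,\dots,\ell,$$

*with one test for each step $i\ge1$. Here $c_i\neq0$, $T_i\in\mathbb R^{p\times(p+m)}$, and $T_i$ is obtained from $T_{i-1}$ by replacing one row.*

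*A gain passes the chain if all $\Delta_i(F)\ne0$ and every ratio $\Delta_i(F)/\Delta_{i-1}(F)$ passes its test. It fails the chain if, for some $i$, $\Delta_{i-1}(F)\ne0$ and this ratio fails its test.*

Passing and failing are open conditions on $F$ and the $T_i$.

**Definition 2.3** *A pocket of a finite family of chains is a bounded open set of gains with a marked point, called its center. The center must pass every chain, and each boundary point must fail at least one chain.*

## 3 Plant Construction Algorithm

The following algorithm turns pockets into components of $\mathcal S$.

**Algorithm 3.1**

(S.0) Take $u$ chains of total length $\ell$ with $\kappa$ pairwise disjoint pockets.

(S.1) Start from $T_0=[I\ \ 0]$ and join the chains into one. Before each chain insert $p$ connecting steps, which replace the rows one at a time.

(S.2) Slightly perturb the row introduced at each step, keeping it fixed until it is replaced. Do this so that all $\Delta_i$ are nonzero at all centers and the $p\times p$ block $T_i'$ of $T_i=[T_i'\ \ T_i'']$ is invertible.

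(S.3) Choose the sign pattern of the $up$ connecting ratios that is most frequent among the centers. Give the connecting steps the corresponding sign tests, and retain the centers with this pattern.

(S.4) Set $G_i=-(T_i')^{-1}T_i''$. Multiplying each $\psi_i$ by a nonzero constant, normalize $\Delta_i(F)=\det(I-G_iF)$.

(S.5) For small $\varepsilon>0$, output a realization of

$$\mathcal G(s)=\sum_i g_i(s/\varepsilon^i)(G_i-G_{i-1}),\qquad g_i=\frac{\psi_i}{\varphi_i+\psi_i}.$$

**Lemma 3.1** *If $n\ge3\ell+up$, there is a nonempty open set of plants with $n$ states for which $\mathcal S$ has at least $2^{-up}\kappa$ bounded components.*

*Proof* The determinants in (S.2) are nonzero polynomials in the introduced rows, since they equal $1$ when these are the rows of $T_0$. So a generic perturbation works. A small one preserves the pockets, because their boundaries are compact. At least $2^{-up}\kappa$ centers are retained.

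The matrices $T_i$ and $T_{i-1}$ share $p-1$ rows, so $G_i-G_{i-1}$ has rank at most one. Hence the $i$-th term of $\mathcal G$ has a companion realization with $e_i=\deg\varphi_i$ states. The total is at most $3\ell+up$. Up to a nonzero constant, the characteristic polynomial of $A_F$ is

$$\det(I-\mathcal G(s)F)\prod_j(\varphi_j+\psi_j)(s/\varepsilon^j).$$

Put $s=\varepsilon^iz$ and let $\varepsilon\to0$. Since $g_j(0)=1$ and $g_j(\infty)=0$, we have $\mathcal G(s)\to G_{i-1}+g_i(z)(G_i-G_{i-1})$ for all but finitely many $z$. The determinant is affine along rank one directions. After rescaling, the characteristic polynomial therefore converges coefficientwise, locally uniformly in $F$, to

$$z^{\sum_{j>i}e_j}\big(\Delta_{i-1}(F)\varphi_i(z)+\Delta_i(F)\psi_i(z)\big).$$

At a retained center, Hurwitz's theorem gives $e_i$ stable roots of exact order $\varepsilon^i$ for every $i$. These are all the roots. Near a gain that fails at step $i$, it gives a root with positive real part for all small $\varepsilon$.

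By compactness, one $\varepsilon$ makes $A_F$ stable at every retained center and strictly unstable on every pocket boundary. This persists when decoupled stable states are appended and the plant is perturbed. The component of each retained center then lies inside its pocket. □

We next confine many entries of a matrix with a short chain. Let $\lambda$ be a nonempty Young diagram in the upper left corner of an $m'\times p$ matrix $Z$. A minor is *inside* $\lambda$ if all its entries are, and the empty minor equals $1$. Up to sign, the minors of $Z$ are the maximal minors of $[I;Z]$. Two minors are *neighbours* if their row sets in $[I;Z]$ differ by one exchange.

We use two classical facts [2]. A nonsingular matrix whose minors are all nonnegative has positive principal minors. A matrix whose contiguous minors are all positive has all minors positive (Fekete's criterion). Fix an $m'\times p$ matrix $Z^0$ with all minors positive.

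**Lemma 3.2** *There are minors $f_0=1,f_1,\dots,f_\ell=1$ inside $\lambda$, with consecutive ones neighbours and $\ell\le3(m'+p)$, such that the following holds for $\rho_i=f_i/f_{i-1}$. The open set*

$$\Omega=\{Z\in\mathbb R^\lambda:\ \text{all minors inside }\lambda\text{ are positive},\ \rho_i(Z)>\tfrac13\rho_i(Z^0)\ \text{for all }i\}$$

*is bounded. At each of its boundary points, all $f_i$ are positive and $\rho_i(Z)=\frac13\rho_i(Z^0)$ for some $i$.*

*Proof* The cells of $\lambda$ on a diagonal $b-a=\text{const}$ form the main diagonal of a square block inside $\lambda$. Start at $1$, visit the determinants of these blocks from the lowest diagonal to the highest, and return to $1$. The first and last blocks have size one. Between consecutive blocks, either the row and column sets both gain or both lose one element, or one of them is shifted by one place. So consecutive minors are neighbours, and at most $m'+p$ steps are used.

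Next, for each cell in the first column and for the lowest cell of each column, go from $1$ to that entry and back. This takes at most $2(m'+p)$ further steps.

Since $f_0=f_\ell=1$, the lower bounds on the ratios bound every $f_i$ above and away from zero on $\Omega$. If $(a,b)\in\lambda$ and $(a',b)$ is the lowest cell in its column, positivity of a $2\times2$ minor gives

$$0<Z_{ab}\le Z_{a1}Z_{a'b}/Z_{a'1}.$$

Thus $\Omega$ is bounded.

On $\overline\Omega$, each of the square blocks is nonsingular and has nonnegative minors. Every contiguous minor inside $\lambda$ is a principal minor of one of them, so it is positive. Every minor inside $\lambda$ lies in a rectangle contained in $\lambda$, so it is positive by Fekete's criterion. At a boundary point, therefore, one of the ratio inequalities is an equality. □

## 4 Counting Analysis

The following assumption is in force for all statements about $J$.

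**Assumption 4.1**

(A.1) $1\le m,p\le n$ and $\operatorname{rank}C=p$.

(A.2) $W\succ0$ and $H\succ0$.

The first part of the next lemma is well known; compare [7].

**Lemma 4.1** *Every component of $\mathcal S$ contains a local minimizer of $J$. For fixed $(A,B,C,W)$ and almost every $H$, all KKT gains are nondegenerate.*

*Proof* Testing $\Lambda_F(P)+W=0$ on an eigenvector of $P$ gives $\lambda_{\min}(P)\ge\lambda_{\min}(W)/(2\|A_F\|)$. Testing it on a left eigenvector of $A_F$ with eigenvalue $s$ gives $\operatorname{Tr}P\ge\lambda_{\min}(W)/(2|\operatorname{Re}s|)$. Since

$$J(F)\ge\lambda_{\min}(H)\big(\operatorname{Tr}P+\lambda_{\min}(P)\|FC\|^2\big),$$

$J$ tends to infinity at $\partial\mathcal S$ and as $\|F\|\to\infty$. So it attains a minimum on each component.

The map $\Sigma$ is an immersion, because $F=(FCP)C^T(CPC^T)^{-1}$ is recovered smoothly from its blocks. Hence $H\mapsto\nabla J(F)$ is surjective, and Sard's theorem gives the second claim. □

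**Lemma 4.2** *For arbitrary complex data, (1.2) has at most $(33n/\nu)^{mp}$ nonsingular solutions with $\Lambda_F$ invertible.*

*Proof* Assume there is one, and put $d=mp$. Suppose first that $m\le p$, and let $\mathcal N=\{L=L^T:B^TL=0\}$. Its codimension $a$ is at most $mn$. On $\mathcal N$, the operator $\Lambda_F^*$ is independent of $F$, and hence injective.

Write $L=L'+L''$ with $L''\in\mathcal N$ and $L'$ in a fixed complement. The second equation of (1.2) determines $L''$ and leaves $a$ equations in $(F,L')$. The third does not involve $L''$. Pairing the first equation with $\mathcal N$ gives $\dim\mathcal N$ independent linear equations for $P$ that do not involve $F$. They leave $a$ coordinates $P'$ and $a$ equations in $(F,P')$.

If $p\le m$, take $\mathcal N=\{P=P^T:CP=0\}$ and exchange the roles of the first two equations. The result is the same, with $a\le pn$.

In the groups $(F,P',L')$, the reduced system has $a$ equations of degree at most $(1,1,0)$, $a$ of degree at most $(2,0,1)$, and $d$ of degree at most $(1,1,1)$. By the multihomogeneous Bézout theorem [15], the number of its isolated solutions is at most the coefficient of $x^dy^az^a$ in $(x+y)^a(2x+z)^a(x+y+z)^d$. Set $y=z=1$ and use $2a+d\le3n\min\{m,p\}$. The coefficient is then at most

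$$4^d\binom{2a+d}{d}\le(12en/\nu)^d\le(33n/\nu)^d.\qquad\square$$

For the lower bounds, identify $F$ with the column space of $[I;F]$, a point of the Grassmannian of $p$-planes in $\mathbb R^{p+m}$. Let $d(m,p)$ be the degree of this Grassmannian. The hook formula gives

$$d(m,p)\ge\frac{(mp)!}{(m+p)^{mp}}\ge\Big(\frac p{2e}\Big)^{mp}\qquad(p\le m).\tag{4.1}$$

We use two reality theorems.

**(R.1)** (Vakil [21]) For any Schubert classes whose codimensions sum to $mp$, there are real flags for which the Schubert varieties meet in distinct real points, as many as the intersection number.

**(R.2)** (Sottile [19]) Regard $\mathbb R^{p+m}$ as the polynomials of degree less than $p+m$. There are distinct real $s_1,\dots,s_{mp}$ such that the $mp$ hypersurfaces of $p$-planes whose Wronskian vanishes at $s_i$ meet transversally in $d(m,p)$ real points.

The conclusion of (R.1) is open in the flags, so they may be taken generic. By Kleiman's transversality theorem, the points are then transversal intersections of the open Schubert cells, and all are of the form $[I;F]$.

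**Lemma 4.3** *Let $1\le r\le p\le m$ and $n\ge19rm$. There is a nonempty open set of plants for which $\mathcal S$ has at least $(r/948)^{mp/2}$ bounded components.*

*Proof* Split the rows of $F$ into $\lfloor m/p\rfloor$ blocks. Consider a block $F'$ with $m'$ rows, where $p\le m'<2p$, and put $d'=m'p$. Write $d'=a_1+\dots+a_r$ with $1\le a_l\le2d'/r$.

Let $\sigma_\lambda$ be the Schubert class of $\lambda$ and $N_\lambda$ the number of standard tableaux of shape $\lambda$. Pieri's rule gives

$$d(m',p)=\sum_{|\lambda^1|=a_1,\dots,|\lambda^r|=a_r}N_{\lambda^1}\cdots N_{\lambda^r}\int\sigma_{\lambda^1}\cdots\sigma_{\lambda^r}.$$

There are at most $2^a$ partitions of $a$, and $\sum_{|\lambda|=a}N_\lambda^2=a!$. Hence

$$\sum_{|\lambda|=a_l}N_\lambda\le(2a_l)^{a_l/2}\le(8p^2/r)^{a_l/2}.$$

By (4.1), one of the intersection numbers is at least $(r/(32e^2))^{d'/2}\ge(r/237)^{d'/2}$. Apply (R.1) to it, and do the same for every block. We obtain at least $(r/237)^{mp/2}$ gains $F_*$ that satisfy all the chosen conditions.

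Consider one condition. The echelon form of its open cell gives an invertible $\Theta$ with the following property. Write $\Theta[I;F']=[Y_1;Y_2]$ with $Y_1$ square, and $\Phi=Y_2Y_1^{-1}$. Then the cell is the set where $Y_1$ is invertible and $\Phi$ vanishes on a Young diagram $\lambda$, whose size is the codimension.

For $\eta>0$, put $Z=Z^0+\Phi/\eta$. The matrix $[I;Z]Y_1$ is a constant matrix times $[I;F]$. Therefore the functions $f_i(Z)\det Y_1$, with $f_i$ from Lemma 3.2, form a chain of length at most $6m'$. Give step $i$ the threshold test with $c=\frac12\rho_i(Z^0)$. Every $F_*$ passes this chain.

By transversality, the entries $\Phi|_\lambda$ of all the conditions together are local coordinates centered at each $F_*$. In these coordinates take the product of the sets $\eta(\Omega-Z^0|_\lambda)$. For small $\eta$, these products are disjoint and have compact closures inside the coordinate neighbourhoods. By Lemma 3.2 they are pockets.

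The total length is at most $6rm$, and $up\le rm\le mp$. Lemma 3.1 gives at least $2^{-mp}(r/237)^{mp/2}$ bounded components. □

**Lemma 4.4** *Let $p\le m$, let $q\ge1$ be an integer, and let $n\ge10qmp$. There is a nonempty open set of plants for which $\mathcal S$ has at least $2^{-p}d(m,p)q^{mp}$ bounded components.*

*Proof* Put $d=mp$. For a $p$-plane of polynomials with basis $v_1,\dots,v_p$, define

$$w_h(s)=h^{-p(p-1)/2}\det\big(v_b(s+(a-1)h)\big)_{a,b=1}^p.$$

Taking successive differences of rows shows that $\deg w_h\le d$ and that $w_h$ tends to the Wronskian as $h\to0$. By (R.2), for small $h>0$ the equations $w_h(s_i)=0$ have $d(m,p)$ transversal real solutions. At each of them, $w_h$ is a nonzero multiple of $\prod_i(s-s_i)$, and the map to $[w_h]\in\mathbb{RP}^d$ is a local diffeomorphism. Choose coordinates in which all solutions have the form $[I;F]$.

Fix $s_0>\max_i s_i$ and set $\Delta_i=w_h(s_0+ih)$ for $0\le i\le d$. Up to sign, consecutive determinants differ in one evaluation row. The ratios $\rho_i=\Delta_i/\Delta_{i-1}$ are local coordinates at every solution, and they take the same positive values $\rho_i^*$ at all of them.

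For each $i$, choose $q+1$ points close to $\rho_i^*$. Traverse the $i$-th step back and forth, $2q+1$ times in all. The $q+1$ forward steps carry narrow gap tests around the chosen points, and the backward steps carry the positive sign test.

The chosen points divide a neighbourhood of each solution into $q^d$ open boxes. Each box is a pocket with its midpoint as center. Since $3(2q+1)d+p\le10qd$, Lemma 3.1 applies with $u=1$. □

**Theorem 4.5** *Suppose Assumption 4.1 holds.*

(i) *There are at most $(33n/\nu)^{mp}$ nondegenerate KKT gains, and $\mathcal S$ has at most $(33n/\nu)^{mp}$ components.*

(ii) *If $n\ge19\nu$, there is a nonempty open set of plants for which $\mathcal S$ has at least $(10^{-5}n/\nu)^{mp/2}$ bounded components.*

(iii) *If $n\ge10mp$, the conclusion of* (ii) *holds with the bound $(n/(220\nu))^{mp}$.*

*For all admissible weights, each component contains a local minimizer. Maximized over $m,p\le n$ and the data, the numbers of components, of nondegenerate local minimizers and of nondegenerate KKT gains are all $2^{\Theta(n^2)}$.*

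*Proof* The set $\mathcal S$ does not depend on $H$, so (i) follows from Lemmas 4.1 and 4.2.

Replacing the plant by $(A^T,C^T,B^T)$ transposes $\mathcal S$, and plants of full rank are open and dense. So we may assume $p\le m=\nu$ in (ii) and (iii).

For (iii), use (4.1) and Lemma 4.4 with $q=\lfloor n/(10mp)\rfloor\ge n/(20mp)$. This gives at least $(n/(80em))^{mp}$ components. The number is a positive integer, so (ii) also follows when $n\ge10mp$. If $19m\le n<10mp$, use Lemma 4.3 with $r=\lfloor n/(19m)\rfloor$, which satisfies $n/(38m)\le r\le p$.

Finally, $(33n/\nu)^{mp}\le33^{n^2}$, while $m=p=\lfloor10^{-5}n/4\rfloor$ gives at least $2^{m^2}$ components for large $n$. Lemma 4.1 completes the proof. □

**Theorem 4.6** *There is an integer $\delta(n,m,p)$ with the following property. Suppose Assumption 4.1 holds and the free entries of $(A,B,C,W,H)$ are algebraically independent over $\mathbb Q$, as they are for almost all data. Then every KKT gain, and in particular every optimal gain, generates an extension of degree exactly $\delta(n,m,p)$ of the field of the data.*

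*This integer satisfies the upper bound of Theorem 4.5, and its two lower bounds in their respective ranges. In particular, $\max_{m,p\le n}\delta(n,m,p)=2^{\Theta(n^2)}$.*

*Proof* Let $\mathcal Z$ be the set of complex tuples $(A,B,C,W,H,F,P,L)$ satisfying (1.2), with $\Lambda_F$ invertible and $\operatorname{rank}PC^T=p$. It contains all KKT points of admissible data.

Given $(A,B,C,F,P,L)$, the first equation determines $W$. The other two form a linear system for $H$ of full row rank $n(n+1)/2+mp$. Hence $\mathcal Z$ is an affine bundle over a Zariski open set. It is smooth, irreducible, defined over $\mathbb Q$, and has the dimension of the data space.

Its projection to the data space is dominant, by Lemma 4.1 applied to stable $A$. Let $\delta$ be the degree of this projection. Over algebraically independent data, the fibre consists of $\delta$ nonsingular solutions, each a generic point of $\mathcal Z$ over $\mathbb Q$. Since $P$ and $L$ are rational in $F$ and the data, $F$ generates an extension of degree $\delta$.

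Lemma 4.2 gives the upper bound. Choosing such data in the open sets of Theorem 4.5 gives the lower bounds. □

## 5 Complexity Analysis

The exponential time hypothesis (ETH) states that 3-SAT with $v$ variables cannot be decided in time $2^{o(v)}$. Consider the following form of subset sum: given $\gamma\in\mathbb Z^{k\times k}$ and $\tau\in\mathbb Z$, decide whether

$$\langle\gamma,\sigma\rangle=\tau\quad\text{for some }\sigma\in\{-1,1\}^{k\times k}.\tag{5.1}$$

The standard reduction from 3-SAT uses a number of items linear in the numbers of variables and clauses. By the sparsification lemma [11], ETH therefore excludes an algorithm for (5.1) with time $2^{o(k^2)}$ times a polynomial in the input length.

Let $0<t\le1/100$. For $x,y\in\mathbb R^{k\times k}$, extended by zero, define band matrices

$$X(x)_{ab}=t^{b^2-2ab}x_{a,b-a},\qquad Y(y)_{bc}=t^{-2bc}y_{b-c,c},$$

where $1\le a,c\le k$ and $2\le b\le2k$. Then

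$$(X(x)Y(y))_{ac}=E_{ac}\,(x\star y)_{ac},\qquad E_{ac}=t^{-(a+c)^2},\qquad (x\star y)_{ac}=\sum_jt^{j^2}x_{a,c+j}\,y_{a+j,c}.$$

Let $\circ$ denote the entrywise product and $\mathbf 1$ the matrix of ones. We have

$$|x\star y-x\circ y|_\infty\le3t|x|_\infty|y|_\infty.\tag{5.2}$$

**Lemma 5.1** *Consider the system $x\star\mathbf 1=\mathbf 1\star y$, $x\star y=\mathbf 1$.*

(i) *For every sign matrix $\sigma$, it has a solution with $|x-\sigma|_\infty,|y-\sigma|_\infty\le24t$.*

(ii) *If all its residuals are at most $t$, then $|x-\sigma|_\infty\le39t$ for some sign matrix $\sigma$.*

*Proof* (i) Put $x=\sigma+x'$ and $y=\sigma+y'$. The system becomes

$$x'-y'=e_1,\qquad x'+y'=\sigma\circ(e_2-x'\circ y'),$$

where $e_1,e_2$ are continuous in $(x',y')$. By (5.2), their entries are at most $12t$ on the cube of radius $24t$. Solving for the left-hand variables gives a continuous map of this cube into itself, and Brouwer's theorem applies.

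(ii) Let $b=\max\{|x|_\infty,|y|_\infty\}$. By (5.2), $|x-y|_\infty\le t+6tb$ and $|x\circ y-\mathbf 1|_\infty\le t+3tb^2$. So the square of every entry of $x$ or $y$ is within $t(1+b+9b^2)$ of $1$. This forces $b\le2$, and then $|x_{ac}^2-1|\le39t$. □

Choose $\Gamma$ with $\operatorname{Tr}(X(x)\Gamma)=\langle\gamma,x\rangle$, and put $N=5k-1$. Let $\mathcal F$ be the space of $N\times N$ matrices

$$\operatorname{diag}\big(X(x),Y(y),S,S'\big),$$

where $S$ is diagonal and $S'$ is strictly upper triangular, both of order $k$. This is a coordinate subspace whose support in each row is an interval. The empty support of the last row is placed at the right end.

Let $G$ copy the second block of the output of such a matrix into the first block of its input; both have dimension $2k-1$. Define

$$\Phi_F(s)=F\big(I-GF/(s+1)\big)^{-1}.$$

For $F\in\mathcal F$, we have $(GF)^2=0$ and $\Phi_F(s)=F+FGF/(s+1)$.

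For parameters $R$ and $M$, the table below defines seven residuals $U_l\Phi_F(s)V_l-E_l$. Here $\mathbf e$ is the vector of ones.

| $l$ | $U_l$ | $V_l$ | $E_l$ | Selected entries |
|---|---|---|---|---|
| 0 | $I/R$ | $I$ | $0$ | all |
| 1 | $MI$ | $I$ | $0$ | left of the support of $\mathcal F$ |
| 2 | $MI$ | $I$ | $0$ | right of the support of $\mathcal F$ |
| 3 | $M[I,-X(\mathbf 1),0,0]$ | $[Y(\mathbf 1);I;0;0]$ | $0$ | all |
| 4 | $M[I,0,-I,-I]$ | $[\Gamma;0;I;I]$ | $0$ | on or above the diagonal |
| 5 | $8[0,0,\mathbf e^T,0]$ | $[0;0;\mathbf e;0]$ | $8\tau$ | all |
| 6 | $M[I,0,0,0]$ | $[0;I;0;0]$ | $ME/(s+1)$ | all |

In each residual, the selected sets of the rows are nested. So rows $i$ and columns $j$ can be given labels $i',j'\in\{0,\dots,N\}$ such that $(i,j)$ is selected exactly when $i'\ge j'$. When all entries are selected, all labels are taken to be zero.

**Algorithm 5.1**

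(C.0) Given (5.1) and an integer $q\ge1$, choose a rational $t\le1/100$ with $192t|\gamma|_1\le2^{-q-5}$.

(C.1) Let $R_0$ bound $\|F\|$ for all $F\in\mathcal F$ such that $|x|_\infty,|y|_\infty\le2$ and $S+S'$ is the upper triangular part of $X(x)\Gamma$. Set $R=2^{q+5}R_0$. Choose large integers $M$ and then $K$, as required in Lemma 5.2.

(C.2) Set $d_l=K^{8N(6-l)}$. For row $i$ and column $j$ of residual $l$, put

$$\alpha_i=d_lK^{2i'},\quad\beta_j=d_lK^{2j'},\quad f_i(s)=\frac{\alpha_id_l^{-1/4}}{s+\alpha_i},\quad g_j(s)=\frac{\beta_j^{1/2}d_l^{1/4}}{s+\beta_j}.$$

(C.3) Let $\mathcal U=[U_0;\dots;U_6]$, $\mathcal V=[V_0,\dots,V_6]$, $\mathcal E=\operatorname{diag}(E_l)$, $f=\operatorname{diag}(f_i)$ and $g=\operatorname{diag}(g_j)$. Using first order filters, realize the system with disturbance $\mathsf w$, control $\mathsf u$, measurement $\mathsf y$ and cost output $\mathsf z$ given by

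$$\xi=g(s)\mathsf w,\qquad \mathsf y=\mathcal V\xi+\frac{G\mathsf u}{s+1},\qquad \mathsf z=f(s)\big(\mathcal U\mathsf u-\mathcal E(s)\xi\big).$$

(C.4) Replace $W$ and $H$ by $W+\epsilon^2I$ and $H+\epsilon^2I$, with a small rational $\epsilon>0$.

The resulting plant has $n=\Theta(k)$ states and a stable matrix $A$. We use $N$ states for $G\mathsf u/(s+1)$, so Assumption 4.1 holds.

**Lemma 5.2** *The parameters can be chosen in time polynomial in $q$ and the length of* (5.1) *so that the following holds. If* (5.1) *is solvable, then $\min J\le4^{-q}/256$. Otherwise, $\min J>1/200$.*

*Proof* The numbers $t$ and $R$ can be taken of polynomial bit length. Each $O(\cdot)$ below has a constant bounded by a fixed polynomial in $k$, $R$ and the norms of matrices already chosen. Thus $M$ and $K$ will have polynomial bit length as well.

Before (C.4), Parseval's identity gives

$$J(F)=\sum_{i,j}\int_{\mathbb R}\big|(\mathcal U\Phi_F\mathcal V-\mathcal E)_{ij}(\mathrm i\omega)\big|^2\,d\mu_{ij},\qquad d\mu_{ij}=\frac{|f_i(\mathrm i\omega)g_j(\mathrm i\omega)|^2}{2\pi}\,d\omega.\tag{5.3}$$

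If row $i$ belongs to residual $l$ and column $j$ to residual $l'$, then

$$\mu_{ij}(\mathbb R)=\frac{\alpha_i}{2(\alpha_i+\beta_j)}\sqrt{d_{l'}/d_l}.$$

This is at most $K^{-2}$ unless $l=l'$ and $(i,j)$ is selected. For a selected entry, $\alpha_i\ge\beta_j$. Then the total mass is at most $1/2$, the density is at most $1/(2\pi\beta_j)$, and

$$\mu_{ij}([\beta_j,2\beta_j])\ge\frac1{50\pi}>\frac1{200}.\tag{5.4}$$

*The first case: (5.1) has a solution $\sigma$.* Take $(x,y)$ from Lemma 5.1(i), and form $F\in\mathcal F$ as in (C.1). The closed loop is block triangular, with eigenvalues $-1$, $-\alpha_i$ and $-\beta_j$. So $F\in\mathcal S$.

Residual 6 vanishes identically. With $F$ in place of $\Phi_F$, the selected entries of residuals 1–4 vanish, and residual 5 has modulus at most $192t|\gamma|_1$. For $l\le5$ we have $\beta_j\ge K^2$, so the term $FGF/(s+1)$ contributes $O(K^{-2})$ to (5.3). So do the entries that are not selected. Hence, for large $K$,

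$$J(F)\le(R_0/R)^2+(192t|\gamma|_1)^2+O(K^{-2})\le3\cdot2^{-2q-10}.$$

Since $|\det\Lambda_F|\ge1$, Cramer's rule bounds $\|\Lambda_F^{-1}\|$ by $2^{\mathrm{poly}}$. Therefore an $\epsilon$ of polynomial bit length keeps $J(F)\le2^{-2q-8}$ after (C.4).

*The second case: (5.1) has no solution.* Step (C.4) only increases $J$. So suppose that (5.3) is at most $1/200$ for some $F\in\mathcal S$.

By (5.4), each selected entry has modulus at most $1$ at some $\omega\in[\beta_j,2\beta_j]$. In residuals 0 and 6 all entries have the same measure, so each of these two residuals has Frobenius norm at most $1$ at a single such frequency.

Residual 0 gives $\|\Phi_F(\mathrm i\omega)\|\le R$ for some $\omega\ge K$. For $K\ge4R$, the identity $\Phi_F=F+\Phi_FGF/(s+1)$ yields $\|F\|\le2R$, and then

$$\|\Phi_F(\mathrm i\omega)-F\|\le8R^2/K\qquad\text{for all }\omega\ge K.$$

For large $K$, every selected entry of $U_lFV_l-E_l$ with $1\le l\le5$ therefore has modulus at most $2$.

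Let $F^\circ=\operatorname{diag}(X(x),Y(y),S,S')$ be the orthogonal projection of $F$ onto $\mathcal F$. Residuals 1 and 2 give $\|F-F^\circ\|\le2N/M$. Residuals 3, 4 and 5 then give

$$x\star\mathbf 1-\mathbf 1\star y=O(1/M),\qquad\langle\gamma,x\rangle=\operatorname{Tr}S+O(1/M),\qquad|\operatorname{Tr}S-\tau|\le\tfrac14+O(1/M).$$

On the imaginary axis, the inverse of $I-GF^\circ/(s+1)$ has spectral norm at most $1+2R$. So $\Phi_F-\Phi_{F^\circ}=O(1/M)$ there, and residual 6 gives $x\star y-\mathbf 1=O(1/M)$.

The constants in these $O(1/M)$ terms do not depend on $M$ or $K$. For large $M$, Lemma 5.1(ii) provides a sign matrix $\sigma$ with

$$|\langle\gamma,\sigma\rangle-\tau|\le\tfrac12+39t|\gamma|_1<1.$$

Both terms on the left are integers, so $\sigma$ solves (5.1). This is a contradiction. □

**Theorem 5.3** *Consider instances of* (1.1) *with rational data of total bit length $b$ that satisfy Assumption 4.1.*

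(i) *Whether some feasible gain has $J(F)\le\theta$, where the rational $\theta$ is part of the input, can be decided in time $2^{O(n^2)}b^{O(1)}$.*

(ii) *Assume ETH and fix an integer $c\ge1$. No algorithm approximates the optimal value within the factor $2^{n^c}$ in time $2^{o(n^2)}b^{O(1)}$, even if $A$ is stable.*

*Proof* (i) Since $W\succ0$, a gain is feasible exactly when $\Lambda_F(ZZ^T)+W=0$ for some real $n\times n$ matrix $Z$. The question is therefore whether

$$\|\Lambda_F(ZZ^T)+W\|^2+\big(\|C_FZ\|^2+z^2-\theta\big)^2=0$$

has a real solution $(F,Z,z)$. This is one equation of degree at most $8$ in $O(n^2)$ variables. Real solvability of one equation of bounded degree in $v$ variables is decidable in time $2^{O(v)}b^{O(1)}$ [18].

(ii) The dimension $n=\Theta(k)$ in Algorithm 5.1 depends only on $k$, so we may take $q=n^c$. By Lemma 5.2, such an approximation would decide (5.1) in time $2^{o(k^2)}$ times a polynomial. This contradicts ETH. □

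## 6 Conclusion

A method that converges to a KKT point of (1.1) may face $2^{\Theta(n^2)}$ nondegenerate local minimizers, each in its own component of the feasible set. This happens on open sets of plants, with no structure imposed on the gain. Under ETH, the same exponent $n^2$ governs the work needed to find the optimal value.

Our plants have widely separated time scales, so the results concern the worst case and do not predict behaviour on benchmark collections. For $n<10mp$, a factor of two remains between the exponents in Theorem 4.5. We also leave open whether stabilization alone, without a cost, requires time $2^{\Omega(n^2)}$.

## References

[1] Ahmadi, A. A., Chaudhry, A., Narang, I., Tang, Y.: Complexity of output feedback stabilization. arXiv:2609.20636 (2026)

[2] Ando, T.: Totally positive matrices. *Linear Algebra Appl.*, **90**, 165–219 (1987)

[3] Barkai, G., Shames, I.: On the NP-hardness of unconstrained static output feedback stabilization. arXiv:2609.38728 (2026)

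[4] Blondel, V., Tsitsiklis, J. N.: NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, **35**, 2118–2127 (1997)

[5] Brockett, R. W., Byrnes, C. I.: Multivariable Nyquist criteria, root loci, and pole placement: a geometric viewpoint. *IEEE Trans. Automat. Control*, **26**, 271–284 (1981)

[6] Bu, J., Mesbahi, A., Mesbahi, M.: On topological and metrical properties of stabilizing feedback gains: the MIMO case. arXiv:1904.02737 (2019)

[7] Fatkhullin, I., Polyak, B.: Optimizing static linear feedback: gradient method. *SIAM J. Control Optim.*, **59**, 3887–3911 (2021)

[8] Feng, H., Lavaei, J.: Connectivity properties of the set of stabilizing static decentralized controllers. *SIAM J. Control Optim.*, **58**, 2790–2820 (2020)

[9] Fisher, M. E., Fuller, A. T.: On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, **54**, 417–425 (1958)

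[10] Gómez, W., Ramírez, H.: A filter algorithm for nonlinear semidefinite programming. *Comput. Appl. Math.*, **29**, 297–328 (2010)

[11] Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? *J. Comput. System Sci.*, **63**, 512–530 (2001)

[12] Levine, W. S., Athans, M.: On the determination of the optimal constant output feedback gains for linear multivariable systems. *IEEE Trans. Automat. Control*, **15**, 44–48 (1970)

[13] Liu, Z.: Computational complexity of static output feedback stabilization. arXiv:2610.00390 (2026)

[14] Löfberg, J.: Static output-feedback stabilization is NP-hard. arXiv:2609.16886 (2026)

[15] Morgan, A., Sommese, A.: A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.*, **24**, 101–113 (1987)

[16] Nie, J., Ranestad, K., Sturmfels, B.: The algebraic degree of semidefinite programming. *Math. Programming*, **122**, 379–405 (2010)

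[17] Pak, I., Panova, G., Yeliussizov, D.: On the largest Kronecker and Littlewood–Richardson coefficients. *J. Combin. Theory Ser. A*, **165**, 44–77 (2019)

[18] Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.*, **13**, 255–299 (1992)

[19] Sottile, F.: The special Schubert calculus is real. *Electron. Res. Announc. Amer. Math. Soc.*, **5**, 35–39 (1999)

[20] Strassen, V.: Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, **375/376**, 406–443 (1987)

[21] Vakil, R.: Schubert induction. *Ann. of Math.*, **164**, 489–512 (2006)

[22] Zhu, Z. B., Zhu, H. L.: A filter method for nonlinear semidefinite programming with global convergence. *Acta Math. Sin., Engl. Ser.*, **30**, 1810–1826 (2014)
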